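\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ws}{W_{\mathrm{s}}}
\newcommand{\JQI}{J_{\mathrm{QI}}}
\DeclareMathOperator{\im}{im}

\title{\LARGE\bf Robust Distributed Control with Fast Nonlinear Policies:\\
A Sharp Threshold for Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic Invariance (QI) is the boundary of convexity for linear distributed controllers. We show that the boundary lies elsewhere when inputs and disturbances are bounded and the controllers may be nonlinear and sample arbitrarily fast. To every continuous-time linear system with known initial state, and every sparsity information structure, we associate an explicit minimum-cut ratio $\rho^\star$ between input authority and disturbance size. If $\rho^\star>1$, the continuous closed-loop maps that can be approximated on a finite horizon are exactly those of the smallest QI superset. The non-QI problem then has an exact convex representation, without additional communication. If $\rho^\star<1$, these maps form a non-convex set and the QI relaxation has a gap for some convex cost. The case $\rho^\star=1$ is left open. If $\rho^\star>1$ and the disturbances act on the output derivatives with full rank, sampling with period $h$ loses $O(\sqrt{h\log(1/h)})$ in strictly feasible convex Lipschitz problems, and the exponent $1/2$ is optimal. We compute the threshold for a platoon of vehicles.
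\end{abstract}

\section{Introduction}

The controllers of a power grid or a vehicle formation must keep the whole system safe with limited actuators, although each of them reads only a few sensors. Two questions are basic for their design: what does the missing information cost, and when can the best controllers be found by convex optimization?

Witsenhausen's example \cite{Wit} shows the source of the difficulty. An input moves the state and also carries information to other controllers. The second role is irrelevant if the information structure is partially nested \cite{HoChu} or quadratically invariant (QI) \cite{RL}, and the design problem is then convex. For linear controllers QI is also necessary for convexity of the set of Youla parameters \cite{LL}. It is necessary for convexity of the closed-loop maps under invertibility assumptions, without which there are exceptions \cite{IQI}.

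When QI fails, the usual course is to bracket the optimum. Enlarging the information structure to a QI superset gives a lower bound \cite{RM,LB,FKu}, and convex restrictions give upper bounds. Furieri and Kamgarpour \cite{FK} constructed such restrictions for problems with bounded disturbances and hard constraints, an approach later developed into sparsity invariance \cite{SI}. They pointed out that no exact convex representation was known for non-QI structures. In all these works, the solution of the relaxed problem is regarded as unimplementable without new communication links.

We determine when that solution can be implemented, to any accuracy, with the original sensors. We keep the bounded disturbances, hard input bounds and finite horizon of \cite{FK}. We differ from \cite{FK} in allowing nonlinear policies and an arbitrarily short sampling period, so we do not convexify the affine fixed-period problem studied there.

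Signalling through the plant is an old idea. Bismut \cite{Bis} and Sandell and Athans \cite{SA} encoded measurements in arbitrarily small changes of inputs that others observe exactly. Signalling also underlies decentralized controllability and time-varying stabilization \cite{KHY,AM}. Park and Sahai related stabilizability to minimum cuts \cite{PS1}, and analysed quantized signalling in a scalar problem with two controllers \cite{PS2}. In our setting the disturbance can erase small signals and the input bounds forbid large ones. Which side prevails is a question of zero-error communication \cite{Sha} in a network. We answer it with the cut argument behind the quantize-map-forward scheme \cite{ADT}, combined with the output-nulling subspaces of geometric control \cite{TSH}.

The contributions are the following. First, we define a number $\rho^\star$ from the problem data. We prove that the achievable closed-loop maps form a convex set, equal to that of the QI relaxation, if $\rho^\star>1$, and a non-convex set if $\rho^\star<1$ (Theorem~\ref{th:main}). No rank, controllability or graph assumption is needed. Since $\rho^\star$ is inversely proportional to the size of the disturbance set, this decides convexity at every disturbance level except at most one. To our knowledge, no characterization of this kind was available. Second, under a rank assumption, we determine the worst-case loss due to a finite sampling period up to a logarithmic factor (Theorem~\ref{th:rate} and Proposition~\ref{pr:sharp}). We also show that affine policies can lose a constant at every sampling period. Last, we identify sensor and disturbance models for which predecessor following in a platoon is exactly convex.

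Section~\ref{se:setup} formulates the problem and Section~\ref{se:main} proves the threshold theorem. Section~\ref{se:rate} treats a given sampling period, and Section~\ref{se:platoon} the platoon.

\emph{Notation:} The maximum norm of a vector is $|\cdot|$. For a signal $f$ on $[0,T]$ we put
\[
\|f\|_t=\max_{0\le s\le t}\Big|\int_0^s f\Big|,\qquad \|f\|=\|f\|_T .
\]
Signals that agree almost everywhere are identified. An index or index set used as a subscript selects components of a vector, rows of $C$ or columns of $B$.

\section{Problem Formulation}\label{se:setup}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad x(0)=0,\qquad t\in[0,T],
\end{equation}
with $x(t)\in\R^n$, $y(t)\in\R^p$, $u(t)\in[-1,1]^m$ and $w(t)\in W$. The set $W$ is compact and convex and has the origin in its interior. A known nonzero initial state only adds a known trajectory. A sensor with direct noise, $C'x+Hw$, is modelled by appending its integral to the state and measuring that integral.

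Let $\cU$ and $\cW$ be the sets of measurable inputs and disturbances with these values. Both are compact for $\|\cdot\|$, by the Arzel\`a--Ascoli theorem. States and outputs are uniformly bounded and uniformly Lipschitz in time. Integration by parts gives $|x(t)|\le c(\|u\|_t+\|w\|_t)$ for all bounded signals. We write
\[
y=Gu+Pw
\]
and call $Pw$ the \emph{purified output}.

The information structure is a matrix $S\in\{0,1\}^{m\times p}$. Controller $i$ chooses $u_i$ and reads the outputs in $S_i=\{l:S(i,l)=1\}$. A \emph{policy} consists of a period $h>0$ and of Borel functions that determine a constant value $u_i\in[-1,1]$ on each interval $[kh,(k+1)h)$ from the samples $y_l(jh)$ with $j\le k$ and $l\in S_i$. Its \emph{closed-loop map} sends $w\in\cW$ to the resulting $u\in\cU$. Given a cost $J$ and a constraint function $g$ on $\cW\times\cU$, the design problem is
\[
\boxed{\ \textbf{Problem 1}\qquad
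J^\star=\inf_{\text{policies}}\ \sup_{w\in\cW}J(w,u)
\quad\text{s.t.}\quad g(w,u)\le0\ \ \forall w\in\cW.\ }
\]
We write $J_h^\star$ for the infimum over the policies with period $h$.

Let $\Delta(l,k)=1$ if $C_le^{At}B_k\not\equiv0$, and $\Delta(l,k)=0$ otherwise. In Boolean arithmetic, $S$ is QI if and only if $S\Delta S\le S$ \cite{RL}. The smallest QI superset of $S$ is \cite{RM}
\[
\bar S=S+S\Delta S+S\Delta S\Delta S+\cdots .
\]
It satisfies
\begin{equation}\label{eq:nested}
l\in\bar S_i\ \text{ and }\ \Delta(l,k)=1\quad\Longrightarrow\quad \bar S_k\subseteq\bar S_i .
\end{equation}
Let $\cQ$ be the set of continuous maps $\Phi:\cW\to\cU$ such that, for all $i,t,w,w'$,
\begin{equation}\label{eq:info}
(Pw)_{\bar S_i}=(Pw')_{\bar S_i}\text{ on }[0,t]
\quad\Longrightarrow\quad \Phi_i(w)=\Phi_i(w')\text{ on }[0,t].
\end{equation}
These are the nonlinear counterparts of the disturbance feedback parameters of \cite{FK}. Condition \eqref{eq:info} is linear in $\Phi$, so $\cQ$ is convex. The QI relaxation is
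\[
\boxed{\ \textbf{Problem 2}\qquad
\JQI=\inf_{\Phi\in\cQ}\ \sup_{w\in\cW}J(w,\Phi(w))
\quad\text{s.t.}\quad g(w,\Phi(w))\le0\ \ \forall w\in\cW.\ }
\]
The next assumption is used only for statements about optimal values.

\begin{assumption}\label{as}
The functions $J$ and $g$ are continuous for $\|\cdot\|$ and convex in $u$, and some $\Phi^0\in\cQ$ satisfies $\sup_w g(w,\Phi^0(w))<0$.
\end{assumption}

Problem~2 is then convex. Continuous convex costs of the state trajectory and polytopic state constraints have the required continuity and convexity. Input energy costs and mixed state-input constraints are in general not continuous for $\|\cdot\|$, and we do not treat them.

\begin{proposition}\label{pr:lower}
The closed-loop map of every policy satisfies \eqref{eq:info}. Under Assumption~\ref{as}, $\JQI\le J^\star$.
\end{proposition}

This is the nestedness argument of \cite{HoChu} followed by a smoothing step. The proof is in the Appendix.

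\begin{definition}
A continuous map $\Phi:\cW\to\cU$ is \emph{achievable} if for every $\varepsilon>0$ some policy gives $\|u-\Phi(w)\|\le\varepsilon$ for all $w\in\cW$. The set of achievable maps is $\cA$.
\end{definition}

The approximating policies use the original structure $S$, respect the input bounds exactly, and approximate the state trajectories uniformly. Condition \eqref{eq:info} passes to limits, so $\cA\subseteq\cQ$. We ask when $\cA$ is convex.

\section{Solution Approach}\label{se:main}

The idea is to compare two executions of the same policy and to follow the set of controllers that can tell them apart. These controllers can be made to act in opposite ways in the two executions. Either the disturbance can conceal this from all the others at once, or the set grows. Information is therefore stopped only at sets whose joint action can be concealed.

Call any $K\subseteq\{1,\dots,m\}$ a \emph{coalition}, and put
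\[
O(K)=\bigcup_{i\notin K}S_i,\qquad \bar O(K)=\bigcup_{i\notin K}\bar S_i .
\]
These are the outputs read outside $K$ in the original and in the relaxed structure. Let $\cV_K$ be the largest subspace of $\ker C_{O(K)}$ with $A\cV_K\subseteq\cV_K+\im D$. It is $\R^n$ if $O(K)$ is empty. There is a matrix $F$ with $(A+DF)\cV_K\subseteq\cV_K$, and the subspace
\[
\cN_K=\sum_{k=0}^{n-1}(A+DF)^k(\cV_K\cap\im D)\ \subseteq\ \cV_K
\]
does not depend on the choice of $F$. Both subspaces are computed by linear algebra \cite[Ch.~4]{TSH}. For every bounded signal $w$ we have (see the Appendix)
\begin{equation}\label{eq:null}
(Pw)_{O(K)}=0\text{ on }[0,t]\quad\Longrightarrow\quad (Pw)(s)\in C\cN_K\ \text{ for all }s\le t .
\end{equation}
Finally let $\Ws=\frac12(W-W)$, which equals $W$ if $W$ is symmetric.

\begin{definition}\label{de:rho}
The \emph{authority} of a coalition $K$ is
\[
\rho(K)=\min\big\{\lambda\ge0:\ B_K[-1,1]^K\subseteq\cV_K+\lambda D\Ws\big\}.
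\]
The coalition is \emph{critical} if $C_l\cN_K\neq\{0\}$ for some $l\in\bar O(K)$. The \emph{threshold} is
\[
\rho^\star=\min\{\rho(K):\ K\text{ is critical}\}.
\]
A minimum over the empty set is $+\infty$.
\end{definition}

Thus $K$ is critical if the relaxation gives the controllers outside $K$ a purified output that all their own purified outputs together do not determine. The empty and the full coalition have authority zero and are not critical.

\begin{theorem}\label{th:main}
Consider any system \eqref{eq:sys} and any information structure $S$.
\begin{enumerate}
\item[(a)] If $\rho^\star>1$, then $\cA=\cQ$. In particular $\cA$ is convex, and $J^\star=\JQI$ whenever Assumption~\ref{as} holds.
\item[(b)] If $\rho^\star<1$, then $\cA$ is not convex. Moreover, for $g\equiv-1$ and some Lipschitz, jointly convex cost $J$, we have $\JQI=0<J^\star$.
\end{enumerate}
\end{theorem}

Replacing $W$ by $\lambda W$ divides $\rho^\star$ by $\lambda$. Hence the problem with disturbance set $\lambda W$ is convex for $\lambda<\rho^\star$ and non-convex for $\lambda>\rho^\star$. If $S$ is QI, then $\bar O(K)=O(K)$, no coalition is critical, and $\rho^\star=\infty$.

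The proof uses three lemmas. An \emph{execution} is a trajectory of \eqref{eq:sys} with admissible inputs and disturbances. For two executions we write $\delta x=x-x'$, and likewise for the other signals.

For each $K$ with $\rho(K)>1$, fix $a\in[-1,1]^m$, supported on $K$, such that
\begin{equation}\label{eq:witness}
Ba\notin\cV_K+D\Ws .
\end{equation}
A \emph{$K$-round} is a time interval of some length $\ell$ in which every $k\in K$ chooses a sign $\sigma_k$. It applies $-\sigma_ka_k$ during the first half and $\sigma_ka_k$ during the second half. All other inputs are zero. Every controller keeps a \emph{record} of the round. This is a finitely valued Borel function of finitely many samples of its own outputs, taken at dyadic points of the round.

\begin{lemma}\label{le:round}
Let $\rho(K)>1$. For every sufficiently small $\ell$, the records can be chosen with the following property. If all members of $K$ choose $+1$ in one execution and $-1$ in another, then some controller outside $K$ has different records in the two executions.

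If $CD$ has full row rank and $\ell=2h$, the three samples at multiples of $h$ suffice. The number of possible records is then bounded independently of $h$, and the property survives sample errors of size $c_0h$, for a constant $c_0>0$.
\end{lemma}

\begin{proof}
Write $O=O(K)$ and let the round be $[0,\ell]$. The difference $\delta x(0)$ lies in a fixed closed ball, and $\delta w$ takes values in $2\Ws$. The difference $\delta u$ equals $-2a$ on the first half and $2a$ on the second. Subtracting the integrals of $\delta\dot x$ over the two halves gives, uniformly over such data,
\begin{equation}\label{eq:second}
\frac{\delta x(\ell)-2\delta x(\ell/2)+\delta x(0)}{2\ell}=Ba+D\omega+O(\ell)
\qquad\text{for some }\omega\in\Ws .
\end{equation}
The set $\cV_K+D\Ws$ is closed and $\Ws$ is symmetric. By \eqref{eq:witness}, the vector \eqref{eq:second} is therefore outside $\cV_K$ when $\ell$ is small.

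Suppose that $\delta y_O\equiv0$ on the round, and let $X\subseteq\ker C_O$ be the span of the vectors $\delta x(t)$. Since $\delta\dot x\in X$ almost everywhere, continuity gives $A\delta x(t)\mp2Ba\in X+\im D$ on the first and the second closed half, respectively. Both signs apply at $t=\ell/2$, so $Ba\in X+\im D$. Hence $AX\subseteq X+\im D$, and so $X\subseteq\cV_K$. This contradicts the previous paragraph.

Thus $\max_t|\delta y_O(t)|$ is positive for all data $(\delta x(0),\delta w)$ as above. These data form a compact set, so the maximum has a positive lower bound depending on $\ell$. The outputs are uniformly Lipschitz. It therefore suffices to record them on a fine enough grid, with fine enough rounding.

If $CD$ has full row rank, then $\ker C_O+\im D=\R^n$, so $\cV_K=\ker C_O$. The distance $d$ from $C_OBa$ to $C_OD\Ws$ is then positive. For each of its outputs, let a controller record the cell of a grid of width $d/2$ that contains
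\[
\frac{y_l(2h)-2y_l(h)+y_l(0)}{4h}.
\]
This quotient is bounded independently of $h$. By \eqref{eq:second}, its measured values in the two executions differ by at least $d-2c_0-O(h)$ for some $l\in O$. Any positive $c_0\le d/8$ works for small $h$.
\end{proof}

The controller found in Lemma~\ref{le:round} need not be able to decode anything, because which controller it is may depend on the pair of executions. The next protocol does not require intermediate decoding.

\begin{lemma}\label{le:protocol}
Suppose that each controller holds an initial \emph{view} from a finite set. There is a protocol of arbitrarily short duration that ends with finitely valued views and has the following property. For any two executions there is a coalition $K$ with $\rho(K)\le1$ such that
\[
\{i:\text{the initial views of $i$ differ}\}\ \subseteq\ K\ \subseteq\
\{i:\text{the final views of $i$ differ}\}.
\]
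If $CD$ has full row rank, then for fixed sets of initial views and all small $h$, the protocol can be run in a number of periods independent of $h$, with sample errors up to $c_0h$.
\end{lemma}

\begin{proof}
The protocol has $m$ phases. Let $\Omega_k$ be the finite set of views of controller $k$ at the start of a phase. The phase contains one $K$-round for every $K$ with $\rho(K)>1$ and every tuple $(\omega_k)\in\prod_{k\in K}\Omega_k$, in a fixed order. In that round, $k\in K$ chooses $+1$ if its view equals $\omega_k$, and $-1$ otherwise. At the end of the phase every controller appends all its records to its view.

Take two executions, and let $K_j$ be the set of controllers whose views differ after $j$ phases. Then $K_0\subseteq K_1\subseteq\dots\subseteq K_m$. Suppose that $j<m$ and $\rho(K_j)>1$. Phase $j+1$ contains the $K_j$-round indexed by the views in the first execution. In this round the members of $K_j$ choose $+1$ in the first execution and $-1$ in the second. By Lemma~\ref{le:round}, $K_{j+1}\neq K_j$. If this happens for all $j<m$, then $K_m$ is the full coalition, which has authority zero. So in every case some $K_j$ has $\rho(K_j)\le1$.

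The number of rounds in a phase depends only on the initial views and on the records of earlier phases. We can thus choose the round lengths one phase after another, making each phase as short as we wish. In the full rank case we take $\ell=2h$ throughout. The numbers of views and rounds are then bounded independently of $h$.
\end{proof}

The last lemma shows that a coalition of authority below one can be silenced for a fixed time, however fast the policy samples.

\begin{lemma}\label{le:jam}
Let $\rho=\rho(K)<1$, and let $\xi\in(1-\rho)\Ws$ satisfy $D\xi\in\cV_K$. There are $t_0\in(0,T]$ and $c>0$ such that every policy has two closed-loop executions with $u_i=u_i'$ on $[0,t_0]$ for all $i\notin K$, and
\begin{equation}\label{eq:jam}
\Big|(P\delta w)(t)-C\int_0^te^{(A+DF)s}D\xi\,ds\Big|\le c\int_0^t|\delta u|,\qquad t\le t_0 .
\end{equation}
\end{lemma}

\begin{proof}
By Definition~\ref{de:rho}, for each $v\in[-2,2]^m$ supported on $K$ there is $\mu(v)\in\rho|v|\Ws$ with $Bv+D\mu(v)\in\cV_K$. We build the executions period by period. Suppose that $\delta x\in\cV_K$ up to the start of a period. The outputs in $O(K)$ have then agreed so far, so on this period $\delta u$ is a constant supported on $K$. Put
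\[
\delta w=F\delta x+\mu(\delta u)+\xi .
\]
Then
\begin{equation}\label{eq:dx}
\delta\dot x=(A+DF)\delta x+\big(B\delta u+D\mu(\delta u)\big)+D\xi ,
\end{equation}
and $\delta x$ stays in $\cV_K$.

The forcing in \eqref{eq:dx} is bounded independently of the policy. Hence $F\delta x\in(1-\rho)\Ws$ on an interval $[0,t_0]$ that does not depend on the policy. On this interval $\delta w\in2\Ws=W-W$. Let $w(t)$ be the point of least Euclidean norm in $W\cap(W+\delta w(t))$, and let $w'=w-\delta w$. Both signals are measurable and admissible. Set them to zero after $t_0$. Finally, \eqref{eq:jam} follows from \eqref{eq:dx}, from $|\mu(v)|=O(|v|)$ and from $P\delta w=C\delta x-G\delta u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $\Phi\in\cQ$, let $N$ be a positive integer, and put $\tau=T/N$. Let $\Phi^\tau(w)$ be the signal $\Phi(w)$ delayed by $\tau$, and zero on $[0,\tau)$. The map $\Phi^\tau$ is continuous and $\|\Phi^\tau(w)-\Phi(w)\|\le\tau$. It therefore suffices to show that $\Phi^\tau$ is achievable.

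\emph{The policies.} For an integer $\nu\ge2$ we define a policy on the frames $[q\tau,(q+1)\tau)$ in turn. In frame $0$ all inputs are zero. In frame $q\ge1$ there are three steps.
\begin{enumerate}
\item Each controller takes as its initial view its outputs at the multiples of $\tau/\nu$ in $[0,q\tau]$, rounded to multiples of $1/\nu$.
\item The controllers run the protocol of Lemma~\ref{le:protocol} in time at most $\tau/\nu$.
\item Controller $i$ selects, from a fixed table, a disturbance $\hat w^i\in\cW$ under which the closed loop defined so far would give it the same final view. For the rest of the frame it applies the averages of $\Phi_i^\tau(\hat w^i)$ over the sampling periods.
\end{enumerate}
We take all round lengths to be dyadic fractions of $\tau/\nu$. All the instants involved are then multiples of one period $h\le\tau/\nu$, and we have a policy with structure $S$.

\emph{Convergence.} We prove by induction on $q$ that
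\begin{equation}\label{eq:induction}
\sup_{w\in\cW}\|u-\Phi^\tau(w)\|_{q\tau}\to0\qquad\text{as }\nu\to\infty .
\end{equation}
This is trivial for $q=1$. Assume it for some $q<N$. In frame $q$, the protocol and the averaging contribute an error $O(\tau/\nu)$. So \eqref{eq:induction} follows for $q+1$ once we show, for every $i$, that
\[
\sup_{w\in\cW}\|\Phi_i(\hat w^i)-\Phi_i(w)\|_{q\tau}\to0 .
\]

Suppose not. Along a subsequence there are disturbances $w_\nu,w'_\nu$ that give $i$ the same final view, with $\|\Phi_i(w_\nu)-\Phi_i(w_\nu')\|_{q\tau}\ge\varepsilon>0$. Lemma~\ref{le:protocol} gives a coalition $K$ with $\rho(K)\le1$ and $i\notin K$, outside which the initial views agree. Hence the outputs in $O=O(K)$ differ by $O(1/\nu)$ on $[0,q\tau]$.

Passing to a further subsequence, we may assume that $K$ is constant, $w_\nu\to w$ and $w_\nu'\to w'$. By \eqref{eq:induction} and continuity,
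\begin{equation}\label{eq:limit}
\big(Pw+G\Phi^\tau(w)\big)_O=\big(Pw'+G\Phi^\tau(w')\big)_O\ \text{ on }[0,q\tau],
\qquad \|\Phi_i(w)-\Phi_i(w')\|_{q\tau}\ge\varepsilon .
\end{equation}
Since $\rho(K)\le1<\rho^\star$, the coalition $K$ is not critical.

We claim that $(Pw)_{\bar O(K)}=(Pw')_{\bar O(K)}$ on $[0,j\tau]$ for $j=0,\dots,q$. This is clear for $j=0$. Assume it for some $j<q$. If input $k$ affects an output in $O$, then $\bar S_k\subseteq\bar O(K)$ by \eqref{eq:nested}. By \eqref{eq:info} and the delay, $\Phi_k^\tau(w)=\Phi_k^\tau(w')$ on $[0,(j+1)\tau]$. Then \eqref{eq:limit} gives $(P(w-w'))_O=0$ on that interval. By \eqref{eq:null}, and because $K$ is not critical, the claim follows for $j+1$.

As $i\notin K$, we have $\bar S_i\subseteq\bar O(K)$. The claim and \eqref{eq:info} give $\Phi_i(w)=\Phi_i(w')$ on $[0,q\tau]$, which contradicts \eqref{eq:limit}. Thus \eqref{eq:induction} holds for $q=N$, and $\cA=\cQ$.

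\emph{Optimal values.} Under Assumption~\ref{as}, mixing a feasible $\Phi$ with a small multiple of $\Phi^0$ makes it strictly feasible at an arbitrarily small extra cost. The functions $J$ and $g$ are uniformly continuous. A policy that approximates the mixture closely enough is therefore feasible and has nearly the same cost. So $J^\star\le\JQI$, and Proposition~\ref{pr:lower} gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Take a critical $K$ with $\rho=\rho(K)<1$, and take $i\notin K$ and $l\in\bar S_i$ with $C_l\cN_K\ne\{0\}$. By the definition of $\cN_K$, there is $\xi$ with $D\xi\in\cV_K$ such that
\[
f(t)=C_l\int_0^te^{(A+DF)s}D\xi\,ds\not\equiv0 .
\]
Scale $\xi$ into $(1-\rho)\Ws$, and take $t_0$ from Lemma~\ref{le:jam}.

By the definition of $\bar S$, there are outputs $l_1=l,l_2,\dots,l_r$ and controllers $k_1,\dots,k_r=i$ with $l_q\in S_{k_q}$ for all $q$ and $\Delta(l_{q+1},k_q)=1$ for $q<r$. By analyticity we can choose $\tau>0$ such that $(r+1)\tau\le t_0$, $f(\tau)\neq0$ and
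\[
\gamma_q=C_{l_{q+1}}\int_0^\tau e^{As}B_{k_q}\,ds\neq0,\qquad q<r .
\]

\emph{An average of achievable maps.} For $\sigma\in\{-1,1\}^r$, consider the following policy of period $\tau$. All inputs equal $1$ on $[0,\tau)$. For $1\le q\le r$,
\[
u_{k_q}=\sigma_q\,\kappa\,y_{l_q}(q\tau)\quad\text{on }[q\tau,(q+1)\tau).
\]
All other input values are zero. We choose $\kappa>0$ so small that the input bounds hold. The closed-loop map is continuous, so it belongs to $\cA$.

For $1\le q\le r$, the input on $[q\tau,(q+1)\tau)$ is a multi-affine polynomial in $\sigma_1,\dots,\sigma_q$, and each of its monomials contains $\sigma_q$. The monomial $\sigma_1\cdots\sigma_r$ occurs only for $q=r$. Its coefficient is $\beta y_l(\tau)$, where $\beta=\kappa^r\gamma_1\cdots\gamma_{r-1}\neq0$. Averaging over all $\sigma$ with $\sigma_1\cdots\sigma_r=1$ removes every other monomial.

Let $\Psi$ be this average of closed-loop maps. All components of $\Psi(w)$ equal $1$ on $[0,\tau)$, and
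\[
\Psi_i(w)=\beta\,(Pw)_l(\tau)+\text{constant}\quad\text{on }[r\tau,(r+1)\tau).
\]
All its other values are zero.

\emph{The average is not achievable.} Suppose that a policy gives $\|u-\Psi(w)\|\le\varepsilon$ for all $w$. Since $u_k\le1$, we have $\int_0^\tau|u_k-1|\le\varepsilon$ for every $k$. The two executions of Lemma~\ref{le:jam} therefore satisfy $\int_0^\tau|\delta u|\le2m\varepsilon$. By \eqref{eq:jam},
\[
|(P\delta w)_l(\tau)|\ge|f(\tau)|-2cm\varepsilon .
\]
Controller $i$ acts identically in the two executions up to $t_0$. Hence
\[
2\varepsilon\ \ge\ \|\Psi_i(w)-\Psi_i(w')\|_{t_0}\ \ge\ \tau|\beta|\big(|f(\tau)|-2cm\varepsilon\big).
\]
This bounds $\varepsilon$ away from zero, independently of the policy. So $\Psi\notin\cA$, and $\cA$ is not convex.

Finally, $\Psi$ is affine and Lipschitz, and it lies in the convex set $\cQ$. The cost $J(w,u)=\|u-\Psi(w)\|$ has the stated properties.
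\end{proof}

Part (a) applies in particular to every affine policy designed for $\bar S$, since its closed-loop map lies in $\cQ$. These policies include all affine policies for $S$, and hence those obtained from any convex restriction. When $\rho^\star>1$, the affine design that serves as a lower bound can thus be reproduced to any accuracy with the sensors of $S$.

\subsection{Computing the threshold}

Definition~\ref{de:rho} involves finitely many inclusions between finite-dimensional convex sets, but it ranges over all coalitions. In common cases the test is much simpler.

\begin{proposition}\label{pr:test}
Let $CD$ have full row rank.
\begin{enumerate}
\item[(i)] A coalition $K$ is critical if and only if $\bar O(K)\neq O(K)$. With $O=O(K)$,
\[
\rho(K)=\min\{\lambda\ge0:\ C_OB_K[-1,1]^K\subseteq\lambda C_OD\Ws\}.
\]
\item[(ii)] Suppose that $CD\Ws=\prod_o[-d_o,d_o]$. For an output $l$, start with the set $K$ of its readers. Repeatedly add the readers of every output $o$ with $\sum_{k\in K}|C_oB_k|>d_o$, and call the final set $K(l)$. Then $\rho^\star>1$ if and only if $i\in K(l)$ whenever $l\in\bar S_i$. This test takes polynomial time.
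\item[(iii)] If $CB=0$, then $\cA$ is convex if and only if $S$ is QI.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We saw in Lemma~\ref{le:round} that $\cV_K=\ker C_O$, which gives the formula. For $l\notin O$, full row rank gives $\xi$ with $C_OD\xi=0$ and $C_lD\xi\neq0$. So $C_l\cN_K\neq\{0\}$ exactly when $l\notin O$.

(ii) By (i), $\rho(K)\le1$ if and only if $K$ contains all readers of every $o$ with $\sum_{k\in K}|C_oB_k|>d_o$. Thus $K(l)$ is the smallest coalition of authority at most one that contains the readers of $l$. Also by (i), $K$ is critical if and only if, for some $i$ and $l\in\bar S_i$, it contains the readers of $l$ and omits $i$.

(iii) Every coalition has authority zero. If $l\in\bar S_i\setminus S_i$, the coalition of all controllers other than $i$ is critical, so $\rho^\star=0$. If $\bar S=S$, then $\rho^\star=\infty$.
\end{proof}

Part (iii) covers measurements $C'x+Hw$ with $H$ of full row rank, because their integrals have $CB=0$ and $CD=H$. For such sensors, the necessity of QI \cite{LL} therefore persists for nonlinear policies.

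With coupled disturbances, the threshold cannot be found link by link. Let $m=p=3$ and $S=I$, and take
\[
\dot y_i=\sum_{k\neq i}u_k+w_i,\qquad |w_1|+|w_2|+|w_3|\le\lambda .
\]
Every nonempty proper coalition is critical and has authority $2/\lambda$. For $1<\lambda<2$, the disturbance can cancel any one input on any one sensor. Nevertheless $\rho^\star>1$, and every continuous centralized closed-loop map is achievable.

\section{Performance Bounds at a Given Sampling Period}\label{se:rate}

The proof of Theorem~\ref{th:main}(a) uses compactness and gives no rate. Under the rank condition there is a rate that does not depend on the map being approximated. The construction also tolerates inexact samples.

\begin{theorem}\label{th:rate}
Let $\rho^\star>1$, let $CD$ have full row rank, and put $\varepsilon=\sqrt{h\ln(1/h)}$. There are constants $c_0,c_1,h_0>0$, depending only on \eqref{eq:sys}, $W$, $T$ and $S$, with the following property. For every $h\le h_0$ and $\Phi\in\cQ$ there is a policy of period $h$ such that, for each $w\in\cW$, some $\hat w\in\cW$ satisfies
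\begin{equation}\label{eq:sim}
\|w-\hat w\|+\|u-\Phi(\hat w)\|\le c_1\varepsilon .
\end{equation}
This remains true if each sample has an error of at most $c_0h$, common to all its readers. If Assumption~\ref{as} holds and $J,g$ are Lipschitz, then
\[
\JQI\le J_h^\star\le\JQI+O\big(\sqrt{h\ln(1/h)}\big)\qquad\text{as }h\to0 .
\]
\end{theorem}

\begin{proof}
We may discard the outputs that nobody reads.

\emph{Sending a bit.} Let the readers of output $l$ hold a common bit as their initial view, and let the other controllers hold a constant view. Run the protocol of Lemma~\ref{le:protocol}, and take two executions with different bits. The lemma gives a coalition $K$ with $\rho(K)\le1$ and $l\notin O(K)$. Since $K$ is not critical, Proposition~\ref{pr:test}(i) gives $l\notin\bar O(K)$. So every $i$ with $l\in\bar S_i$ belongs to $K$, and its final views differ. The bit is therefore a function of the final view of each such $i$. It is delivered without error in $O(1)$ periods.

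\emph{The policy.} Use frames whose length $\tau\in[\varepsilon,2\varepsilon]$ is a multiple of $h$. At time $q\tau$, $q\ge1$, the readers of each output $l$ round their sample to a multiple $\tilde y_l(q)$ of $h$ and send it. Together these transmissions take time $O(h\ln(1/h))=O(\varepsilon^2)$, which is less than $\tau$ for small $h$.

We define a planned input $\hat u$ and a continuous signal $\hat y$ that is linear on each frame. Let $\hat y=0$ on frame $0$, and
\[
\hat y((q+1)\tau)=(1-\theta)\big(\tilde y(q)-(G\hat u)(q\tau)\big),\qquad q\ge1,
\]
where $\theta\in[0,1]$ is fixed below. We will show, frame by frame, that $\hat y=P\hat w$ for an admissible $\hat w$, and we put $\hat u=\Phi(\hat w)$.

By \eqref{eq:info}, $\hat u_i$ up to the end of frame $q$ is determined by $\hat y_{\bar S_i}$ up to that time. By \eqref{eq:nested} and induction on $q$, controller $i$ knows this signal after the transmissions of frame $q$. For the rest of the frame it applies the averages of $\hat u_i$ over the sampling periods. In frame $0$ it does so from the start. The integral of $u-\hat u$ over any one frame is $O(\varepsilon^2)$. There are $O(1/\varepsilon)$ frames, so
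\begin{equation}\label{eq:uhat}
\|u-\hat u\|=O(\varepsilon).
\end{equation}

\emph{The disturbance $\hat w$.} The estimates below are uniform in $\theta$. For frame $q$ they use only inputs from earlier frames. Put $e(0)=0$ and
\[
e(q)=\tilde y(q)-(G\hat u)(q\tau)-(Pw)(q\tau)=(G(u-\hat u))(q\tau)+O(h).
\]
By \eqref{eq:uhat}, the state driven by $u-\hat u$ is $O(\varepsilon)$. Integrating its equation over one frame gives $e(q)-e(q-1)=O(\varepsilon^2)$.

Let $w^\circ$ vanish on frame $0$. On frame $q\ge1$, let it equal $1-\theta$ times the mean of $w$ over frame $q-1$. Then $w^\circ$ takes values in $(1-\theta)W$, and $\|w^\circ-(1-\theta)w\|=O(\varepsilon)$. Denote by $x^w$ the state driven by $w$ alone. On every frame,
\[
\dot{\hat y}=CDw^\circ+(1-\theta)CAx^w+O(\varepsilon)=CDw^\circ+CAx^{w^\circ}+O(\varepsilon).
\]
So $\eta=\hat y-Pw^\circ$ satisfies $\eta(0)=0$ and $\dot\eta=O(\varepsilon)$. With a right inverse $R$ of $CD$, define the causal correction $v$ by
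\[
v=R(\dot\eta-CAz),\qquad \dot z=Az+Dv,\qquad z(0)=0 .
\]
Then $Pv=\eta$ and $|v(t)|\le c_2\varepsilon$, with $c_2$ independent of $\theta$.

Let $W$ contain the ball of radius $r_0$ about the origin, and set $\theta=c_2\varepsilon/r_0$. Then $\hat w=w^\circ+v$ takes values in $(1-\theta)W+\theta W=W$. Moreover $P\hat w=\hat y$ and $\|\hat w-w\|=O(\varepsilon)$. With \eqref{eq:uhat}, this proves \eqref{eq:sim}.

\emph{Optimal values.} Apply \eqref{eq:sim} to $(1-\alpha)\Phi+\alpha\Phi^0$, where $\Phi$ is feasible for Problem~2. If $\alpha$ is a large enough constant multiple of $\varepsilon$, the resulting policy is feasible. Its cost exceeds that of $\Phi$ by $O(\varepsilon)$, uniformly in $\Phi$. The lower bound is Proposition~\ref{pr:lower}.
\end{proof}

One example shows both that the exponent is optimal and that nonlinear policies are needed in general.

\begin{proposition}\label{pr:sharp}
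Let $T=1$, $W=[-1,1]^2$, $S=I_2$, $g\equiv-1$ and
\[
\dot y_1=w_1,\qquad \dot y_2=2u_1+w_2,\qquad J=\int_0^1(1-u_1)+\|u_2-w_1\| .
\]
Then $\rho^\star=2$ and $\JQI=J^\star=0$. However, $J_h^\star\ge\sqrt h-h$, and every affine policy, with any period, has cost at least $1/2$.
\end{proposition}

\begin{proof}
The only critical coalition is $\{1\}$, and its authority is $2$. The map $\Phi(w)=(1,w_1)$ lies in $\cQ$ and has cost zero.

Let a policy of period $h$ have worst-case cost $\delta$. Use frames whose length $\ell\in(\delta,\delta+h]$ is a multiple of $h$. Given an execution up to the start of a frame, continue it with $w_1=1$ and with $w_1'=-1$. The inputs $u_1,u_1'$ do not depend on the second disturbance component.

Suppose that both inputs are nonnegative throughout the frame. Then $w_2=-w_2'=u_1'-u_1$ is admissible and makes $y_2=y_2'$. Hence $u_2=u_2'$, and one of the two continuations has cost at least $\ell>\delta$. This is impossible, so one continuation has a negative first input during a full period.

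Choosing such a continuation in every complete frame gives
\[
\delta\ge h\lfloor1/\ell\rfloor\ge \frac h{\delta+h}-h,
\]
that is, $\delta\ge\sqrt h-h$.

For an affine policy, write $u_1=b+Lw_1$ with $L$ linear. The input bound for $w_1\equiv\pm1$ gives $|(L1)(t)|\le1$. The two disturbances $\pm(\frac12,-L1)$ produce the same $y_2$, and hence the same $u_2$. One of them has cost at least $1/2$.
\end{proof}

\section{Application to Platooning}\label{se:platoon}

We take a continuous-time version of the platoon in \cite{FK}, with $m\ge3$ vehicles and exact samples:
\[
\dot p_i=v_i+w_i^p,\qquad \dot v_i=bu_i+w_i^v,\qquad |w_i^p|\le d_p,\quad |w_i^v|\le d_v .
\]
Here $b,d_p,d_v>0$. The outputs of vehicle $i$ are its velocity $v_i$ and its gap $p_{i-1}-p_i$, where $p_0=0$. We consider three cases. None of them is QI. In each of them, $\bar S$ gives vehicle $i$ the outputs of vehicles $1,\dots,i$.

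If the vehicles outside $K$ form an initial segment of the platoon, then $\bar O(K)=O(K)$. So every critical coalition contains some vehicle $j<m$ and omits its follower $j+1$.

\emph{Gap and own velocity.} This is the sensor pattern of \cite{FK}. The matrix $CD$ is invertible. The coalition $\{1\}$ is critical, and $u_1$ does not appear in the derivative of any output read outside it. Hence $\rho^\star=0$. The achievable set is non-convex however strong the engines are.

\emph{Gap, own velocity and relative velocity.} Now vehicle $j+1$ also reads $v_j$. For every critical coalition, Proposition~\ref{pr:test}(i) gives $\rho(K)=b/d_v$. The coalition $\{1\}$ is critical, because nobody else reads the first gap. Hence
\begin{equation}\label{eq:platoon}
\rho^\star=b/d_v .
\end{equation}

\emph{Gap and own velocity, with force disturbances only.} Remove $w^p$ from the model. Now $CD$ is rank deficient, and we use Definition~\ref{de:rho} directly. Let $j\in K$ and $j+1\notin K$. On $\cV_K$ both $v_{j+1}$ and $p_j-p_{j+1}$ vanish. No disturbance enters the derivative of this gap, so $v_j$ vanishes on $\cV_K$ as well. This gives $\rho(K)\ge b/d_v$, and equality holds because $B=bD$. The coalition $\{1,2\}$ is critical, since $w_1^v$ changes $v_1$ and no output of vehicles $3,\dots,m$. So \eqref{eq:platoon} holds again.

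In the last two cases, predecessor following can reproduce every continuous design that uses all upstream measurements, as soon as $b>d_v$. This condition does not depend on the length of the platoon. The cars in \cite{FK} have $b=20000/1700\approx11.8\ \mathrm{m/s^2}$. Their velocity disturbance of $0.1\ \mathrm{m/s}$ per step of $0.2\ \mathrm{s}$ corresponds to $d_v=0.5\ \mathrm{m/s^2}$, so $b/d_v\approx23.5$.

\section{Conclusions}

For nonlinear policies with arbitrarily fast sampling, convexity of robust distributed control is decided by one number, except when that number equals one. If every critical coalition can overpower the disturbance, the QI relaxation is exact. If some critical coalition has authority below one, the achievable set is not convex. Under a rank condition, the exact relaxation is approached at a square-root rate in the sampling period, up to a logarithm.

The results have limits. We have not decided the case $\rho^\star=1$, and we have no rate when $CD$ is rank deficient. Problem~2 is convex but infinite-dimensional, so a numerical solution still needs a finite basis, such as affine maps. The protocol of Lemma~\ref{le:protocol} needs a common clock and rapidly switching inputs, and its length grows very quickly with $m$. Efficient protocols, and the corresponding threshold for affine policies, remain to be found.

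\section*{Appendix: Auxiliary Proofs}

\begin{proof}[Proof of \eqref{eq:null}]
Let $x$ be the state driven by $w$ alone, and let $X\subseteq\ker C_{O(K)}$ be the span of its values on $[0,t]$. We have $Ax=\dot x-Dw\in X+\im D$ almost everywhere, and hence everywhere. So $X\subseteq\cV_K$. In the equation
\[
\dot x=(A+DF)x+D(w-Fx),
\]
the last term therefore lies in $\cV_K\cap\im D$. Since $x(0)=0$, the state stays in $\cN_K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Let $(Pw)_{\bar S_i}=(Pw')_{\bar S_i}$ on $[0,t]$, and put $I=\{k:\bar S_k\subseteq\bar S_i\}$. The controllers in $I$ read only outputs in $\bar S_i$. By \eqref{eq:nested}, these outputs are affected only by inputs in $I$. Induction over the sampling periods shows that the inputs in $I$ agree on $[0,t]$. Since $i\in I$, this is \eqref{eq:info}.

Now let $\Phi$ be the closed-loop map of a feasible policy. It is a bounded Borel function of the finite vector $\Lambda w$ of samples of $Pw$, and it takes values in a finite-dimensional space. Choose bounded signals $\omega_1,\dots,\omega_d$ whose images form a basis of the span of $\Lambda\cW$. Scale them so that $\sum_js_j\omega_j\in\cW$ for all $s\in[-1,1]^d$. For $\theta\in(0,1)$, put
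\[
\Phi_\theta(w)=2^{-d}\int_{[-1,1]^d}\Phi\Big((1-\theta)w+\theta\sum_js_j\omega_j\Big)\,ds .
\]
This is the average of a bounded function over a parallelepiped that moves continuously with $w$, so it is continuous. For each $s$ the integrand satisfies \eqref{eq:info}. Thus $\Phi_\theta\in\cQ$.

By Jensen's inequality and uniform continuity, the worst-case values of $J$ and $g$ under $\Phi_\theta$ exceed those under $\Phi$ by at most $o(1)$ as $\theta\to0$. Mixing with a vanishing multiple of $\Phi^0$ restores feasibility. Hence $\JQI$ is at most the cost of the policy.
\end{proof}

\end{document}
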